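# Limits of Robust Vertex-Cut Inequalities for Fault-Tolerant Connected Dominating Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the cost of enforcing the $r$-robust vertex-cut inequalities for the $k$-connected $d$-dominating set polytope, where $d\ge k$. Their separation problem, left open by Buchanan, Sung, Butenko and Pasiliao, is shown to be NP-hard for every fixed $r\ge1$. The main result is an unconditional lower bound. For fixed $k,d,r$ and $\varepsilon>0$, there are $n$-vertex split graphs on which every linear relaxation that implies these inequalities has more than $n^{r-\varepsilon}$ constraints, even with additional variables. The exponent is asymptotically sharp under high fault-tolerance: for fixed $r\ge6$ and any $k\ge5r$, size $n^{r+O(\sqrt r)}$ suffices in every graph. For arbitrary $k$ and fixed $r$, size $O(n^{9r})$ suffices in every graph, and size $O(n^{r+\lceil r/k\rceil+1})$ suffices in split graphs.

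## 1 Introduction

A virtual backbone of a wireless network should keep working when a few of its vertices fail. A standard model is the $k$-connected $d$-dominating set ($k$-$d$-CDS). This is a vertex set that induces a $k$-connected subgraph and contains at least $d$ neighbors of every other vertex.

For $d\ge k$, Buchanan et al. (2015) formulate the minimum $k$-$d$-CDS problem by requiring $k$ selected vertices in each vertex-cut. They then strengthen this requirement. If a vertex-cut $C$ remains a vertex-cut whenever up to $r$ of its vertices are restored to the graph, then

$$\sum_{v\in C}x_v\ge k+r \tag{1}$$

is valid. These *$r$-robust vertex-cut inequalities* include exponentially many facets. The same authors ask whether they can be separated efficiently when $r>0$.

We show that they cannot, unless P = NP. This alone does not rule out their use, because a compact formulation with additional variables might imply all of them. We therefore ask how large such a formulation must be. Each unit of robustness turns out to cost essentially a factor of $n$ at least. When $k$ is large, it costs little more.

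### 1.1 Notation and terminology

Throughout, $d\ge k\ge1$, $r\ge1$, and $G=(V,E)$ is a $k$-connected graph on $n$ vertices. We write $[t]=\{1,\dots,t\}$ and $x(C)=\sum_{v\in C}x_v$. A *vertex-cut* is a set $C$ such that $G-C$ is disconnected or has at most one vertex. It is *$r$-robust* if $C\setminus F$ is a vertex-cut for all $F\subseteq C$ with $|F|\le r$.

An $r$-robust cut leaves at least two vertices unless $C=V$ and $r=1$. Indeed, in any other case with $|V\setminus C|\le1$, one could restore vertices so that a single edge remains. Our formulations contain $x(V)\ge k+1$, so we ignore this exceptional cut when analyzing them.

A *relaxation* is a polyhedron in $\mathbb R^V$ that contains the characteristic vector of every $k$-$d$-CDS. Its *size* is the least number of inequalities in a linear system that projects onto it. Equations and additional variables are not counted.

A *split graph* consists of a clique and an independent set, whose vertices we call *clients*. In a split graph, every disconnecting set contains the neighborhood of a client.

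### 1.2 Existing results on formulation size

Buchanan et al. (2015) separate (1) in polynomial time for $r=0$. They also prove that recognizing $r$-robust cuts is coNP-complete when $r$ is part of the input. For fixed $r$, recognition is easy.

Inequality (1) has pitch $k+r$ in the sense of Bienstock and Zuckerberg (2004). For set covering with $m$ listed rows, all valid inequalities of fixed pitch $\pi\ge2$ are implied by a formulation of size $O(m^{\pi-1}n^\pi)$ (Bienstock and Zuckerberg 2018). Fiorini et al. (2017) obtain size $2n|\phi|^\pi$ from a monotone formula $\phi$ for the feasible sets. Neither bound is polynomial here: vertex-cuts can be exponentially numerous, and connectivity has no polynomial-size monotone formulas (Karchmer and Wigderson 1990). Both exponents also grow with $k$.

Among lower bounds, Gajarský et al. (2015) prove $n^{\Omega(\sqrt t)}$ for the polytope of independent sets of size at most $t$. The general theorems of Chan et al. (2016) and Kothari et al. (2017) turn local consistency into size bounds, but they lose a constant factor in the exponent. The closest analogue of our main theorem is due to Karthik et al. (2019). Assuming the Strong Exponential Time Hypothesis, they rule out approximating a dominating set of size $s$ in time $n^{s-\varepsilon}$. Our bound concerns linear programs and needs no hypothesis.

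### 1.3 Our contributions

In Section 2, we show that separating (1) is NP-hard, even when a violated inequality is promised to be violated by almost $r$.

In Section 3, we prove the lower bound in a stronger form. For any $s\le r$, relaxations of size $n^{s-\varepsilon}$ cannot guarantee even $x(C)\ge k+s-1+\varepsilon$ on all $r$-robust cuts.

In Section 4, we construct relaxations that imply (1). The table gives the resulting bounds on the exponent of $n$ in the worst-case size, for fixed $r$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| All graphs, $k\ge5r$, $r\ge6$ | $r$ | $r+3\lceil\sqrt r\rceil+5$ |
| Split graphs, any $k$ | $r$ | $r+\lceil r/k\rceil+1$ |
| All graphs, any $k$ | $r$ | $9r$ |

## 2 The separation problem

The LP relaxation of Buchanan et al. (2015) consists of $0\le x\le1$, the vertex-cut inequalities $x(C)\ge k$, and the domination constraints $(d-k)x_v+x(N(v))\ge d$.

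**Theorem 1** (Hardness of separation). *Fix $d\ge k\ge1$, $r\ge1$ and a rational $\varepsilon\in(0,1)$. Given a $k$-connected split graph and a point $x$ of this LP relaxation, it is NP-hard to distinguish between the following cases.*

1. *Some $r$-robust vertex-cut has $x(C)\le k+\varepsilon$.*
2. *Every $1$-robust vertex-cut, and hence every $r$-robust one, has $x(C)\ge k+r$.*

*Proof.* Consider a Set Cover instance $(U,\mathcal S)$ and an integer $b$. For every constant $\alpha>1$, it is NP-hard to distinguish optimum at most $b$ from optimum at least $\alpha b$ (Bellare et al. 1993). Take $\alpha=2(r+1)(k+r)/\varepsilon$. Replace the instance by $\lceil 2r(k+1)/\varepsilon\rceil$ disjoint copies and scale $b$ accordingly.

The clique of $G$ has three kinds of vertices:

- the elements of $U$, each with $x$-value $(k+\varepsilon/2)/|U|$;
- tokens $p_{A,h}$ for $A\in\mathcal S$ and $0\le h\le r$, each with value $\varepsilon/(2(r+1)b)$;
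- $d+r$ further vertices with value $1$.

For each $h$ and each $\mathcal A\subseteq\mathcal S$ with $|\mathcal A|\le r$, add a client $e_{\mathcal A,h}$ with value $1$. It is adjacent to $U\setminus\bigcup\mathcal A$ and to the tokens $p_{A,h}$ with $A\in\mathcal A$.

The elements of any $r$ sets have total value at most $\varepsilon/2$, so every client's neighborhood has value at least $k$. Together with the $d+r$ further vertices, this shows that $x$ satisfies the LP relaxation. Since $x\le1$, the graph is $k$-connected.

Suppose that there is a cover of size at most $b$. Let $C$ consist of $U$ and all tokens of the sets in the cover, so that $x(C)\le k+\varepsilon$. Given $F\subseteq C$ with $|F|\le r$, choose an index $h$ used by no token in $F$. Choose a subfamily $\mathcal A$ of the cover, of size at most $r$, that covers $F\cap U$. Then $e_{\mathcal A,h}$ is isolated in $G-(C\setminus F)$. Thus $C$ is $r$-robust.

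Now suppose that every cover has size at least $\alpha b$, and let $C$ be $1$-robust. If $C=V$, then $x(C)\ge d+r$. Otherwise, for each $u\in U$, the set $C\setminus\{u\}$ contains the neighborhood of a client. That client is not adjacent to $u$, so $C$ contains a token of a set containing $u$. The tokens in $C$ therefore describe a cover, and their value is at least $\alpha\varepsilon/(2(r+1))=k+r$. □

## 3 A lower bound for all linear relaxations

**Theorem 2** (Size lower bound). *Fix $d\ge k\ge1$, $r\ge s\ge1$ and $\varepsilon\in(0,1)$. For all sufficiently large $n$, there is a $k$-connected split graph on $n$ vertices with the following property. Every relaxation of size at most $n^{s-\varepsilon}$ contains a point $x$ such that*

$$x(C)<k+s-1+\varepsilon$$

*for some $r$-robust vertex-cut $C$. In particular, taking $s=r$, a relaxation that implies all inequalities (1) has size greater than $n^{r-\varepsilon}$.*

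The proof has three steps. We build a parity system whose inconsistency cannot be seen locally. We encode it in a graph so that robust cuts and $k$-$d$-CDSs meet once per group of variables and a fixed number of times per violated equation. We then show that a small relaxation would expose the inconsistency locally. Constants in this section depend on $k,d,r,s,\varepsilon$.

### 3.1 A parity system

Set $g=k+s-1$, $\lambda=r2^r$ and $\eta=\varepsilon/(2s)$. Choose an integer $L\ge2$ with $2(1-1/\lambda)^L<\eta$, and let

$$t=3L,\qquad \Omega=[\lambda]^t,\qquad c=|\Omega|,\qquad \Delta=(1-\eta)sc.$$

For $j\in[t]$, let $\Omega_j=\{T\in\Omega:T_j=1\}$, a set of size $c/\lambda$. For $T\in\Omega$, let

$$\Sigma_T=\Big\{w\in\mathbb F_2^t:\ w(j)=0\text{ whenever }T_j\ne1,\ \ \sum_j w(j)=0\Big\}.$$

The variables are indexed by $\mathcal V=[g]\times\Omega$, and those with first index $i$ form *group* $i$. Variable $(i,T)$ holds one vector $z^I_{i,T}\in\Sigma_T$ for each $s$-subset $I\subseteq[g]$ containing $i$. Its domain is thus a finite vector space over $\mathbb F_2$. For each $s$-subset $I$ and each $j\in[t]$, equation $(I,j)$ is

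$$\sum_{i\in I}\sum_{T\in\Omega_j}z^I_{i,T}(j)=\begin{cases}1&\text{if }j=1,\\0&\text{otherwise.}\end{cases}$$

For fixed $I$, the left sides sum to $0$ and the right sides sum to $1$. Hence every assignment to the groups in $I$ violates some equation $(I,j)$. Let $\operatorname{viol}(z)$ be the total number of equations that $z$ violates.

The next lemma uses the character construction of Grigoriev (2001) and Schoenebeck (2008). Linear systems whose refutation requires nearly all variables at once also appear in Beck and Impagliazzo (2013). Expectations are over uniform assignments.

**Lemma 1.** *There is a function $\psi$ with $\mathbb E\psi=1$ and $\mathbb E[\psi\cdot\operatorname{viol}]=0$, such that $\mathbb E[\psi u]\ge0$ for every nonnegative function $u$ of at most $\Delta$ variables.*

*Proof.* For $J\subseteq[t]$, let $\chi_{I,J}(z)$ be $-1$ if $z$ violates an odd number of equations $(I,j)$ with $j\in J$, and $1$ otherwise. Up to sign this is a character, and $\chi_{I,J}\chi_{I,J'}=\chi_{I,J\triangle J'}$.

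It depends on variable $(i,T)$ exactly when $i\in I$ and $T$ has an entry $1$ both inside and outside $J$. So it has mean zero unless $J\in\{\emptyset,[t]\}$. If $L\le|J|\le2L$, it depends on at least $(1-2(1-1/\lambda)^L)sc>\Delta$ variables.

Define

$$\psi_I=\sum_{|J|<L}\chi_{I,J},\qquad \psi=\prod_I\psi_I.$$

The factors are independent. We have $\mathbb E\psi_I=1$ from the term $J=\emptyset$, and $\mathbb E[\psi_I\chi_{I,\{j\}}]=1$ from the term $J=\{j\}$. The indicator that $(I,j)$ is violated equals $(1-\chi_{I,\{j\}})/2$, so both identities follow.

Now let $X\subseteq\mathcal V$ with $|X|\le\Delta$. Then $\mathbb E[\psi_I\mid z_X]$ is the sum of $\chi_{I,J}$ over the family $\mathcal J$ of sets $J$ such that $|J|<L$ and $\chi_{I,J}$ depends only on $X$. If $J,J'\in\mathcal J$, then $|J\triangle J'|<2L$ and $\chi_{I,J\triangle J'}$ depends only on $X$. This forces $|J\triangle J'|<L$.

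So $\mathcal J$ is a group under symmetric difference, and at each point the sum is either $0$ or $|\mathcal J|$. Hence $\mathbb E[\psi\mid z_X]=\prod_I\mathbb E[\psi_I\mid z_X]\ge0$. □

### 3.2 The graph

Let $m$ be a large integer. A *pointer vector* is an element $y\in[m]^{\mathcal V}$. A *table* $\tau$ assigns to each *cell* $(v,p)\in\mathcal V\times[m]$ a value in the domain of $v$. Together they give the assignment $\tau(y)=(\tau(v,y_v))_{v\in\mathcal V}$.

The clique of $G$ has two kinds of vertices:

- *main vertices* $(i,\alpha)$, with $i\in[g]$ and $\alpha\in[m]^\Omega$;
- *penalty vertices* $(I,j,\alpha,h,h')$, with $(I,j)$ an equation, $\alpha\in[m]^{I\times\Omega_j}$, $0\le h\le r$ and $h'\in[d]$.

A main vertex carries pointers for one group. A penalty vertex carries pointers for one equation.

For $J\subseteq[t]$, the *$J$-trace* of a main vertex $(i,\alpha)$ consists of $i$ and the restriction of $\alpha$ to $\bigcup_{j\in J}\Omega_j$. A *transversal* of a set of traces is a subset of $s$ traces from distinct groups. There is a client for every tuple $(J,\mathcal T,\varphi,h)$ in which

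- $J\subseteq[t]$ has size at most $2^r$;
- $\mathcal T$ is a set of at most $r$ $J$-traces;
- $\varphi$ maps the transversals of $\mathcal T$ to $J$;
- $0\le h\le r$.

This client is adjacent to every main vertex whose $J$-trace is not in $\mathcal T$. For each transversal of $\mathcal T$, it is also adjacent to the $d$ penalty vertices $(I,j,\alpha,h,\cdot)$. Here $I$ is the transversal's set of groups, $j$ is its image under $\varphi$, and $\alpha$ lists its pointers on $I\times\Omega_j$.

There are $gm^c$ main vertices, $O(m^{sc/\lambda})$ penalty vertices and $O(m^{r2^rc/\lambda})$ clients. By the choice of $\lambda$, the total is $\Theta(m^c)$. Given $n$, take the largest $m$ for which the total is at most $n$, and duplicate clients to reach exactly $n$ vertices. Then $n=\Theta(m^c)$.

For a pointer vector $y$, let $S_y$ consist of all clients and all clique vertices whose pointers agree with $y$. For a table $\tau$, let $C_\tau$ consist of all main vertices and all penalty vertices whose pointers, evaluated in $\tau$, violate their equation. Then

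$$|S_y\cap C_\tau|=g+(r+1)d\cdot\operatorname{viol}(\tau(y)). \tag{2}$$

**Lemma 2.** *Every $S_y$ is a $k$-$d$-CDS, and every $C_\tau$ is an $r$-robust vertex-cut.*

*Proof.* The set $S_y$ contains at least $d+1$ clique vertices, and every vertex outside $S_y$ is in the clique. It therefore suffices to show that each client $(J,\mathcal T,\varphi,h)$ has $k$ neighbors in $S_y$. This also shows that $G$ is $k$-connected.

If at most $s-1$ of the $g$ main vertices of $S_y$ have their traces in $\mathcal T$, then at least $k$ of them are neighbors. Otherwise $s$ of these traces form a transversal, and its $d$ penalty vertices belong to $S_y$.

Now let $F\subseteq C_\tau$ with $|F|\le r$. Take any $s$ main vertices of $F$ from distinct groups, and let $I$ be this set of groups. Their pointers, evaluated in $\tau$, violate some equation $(I,j)$. Record one such $j$. Let $J$ be the set of all recorded indices, so $|J|\le2^r$.

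Let $\mathcal T$ be the set of $J$-traces of main vertices in $F$. For each transversal, choose $s$ vertices of $F$ with those traces, and let $\varphi$ return their recorded index. Choose $h$ so that no penalty vertex of $F$ uses it.

Every neighbor of the client $(J,\mathcal T,\varphi,h)$ now lies in $C_\tau\setminus F$. This client is isolated in $G-(C_\tau\setminus F)$, which also contains the other clients. □

### 3.3 From small relaxations to local functions

The next lemma follows the random restriction argument of Chan et al. (2016). Because the number of variables is constant, only $O(\log m)$ cells per term are exceptional. This preserves the full exponent.

**Lemma 3.** *Let $f$ be a fixed function of the variables with $\mathbb E[\psi f]<0$. Suppose that*

$$f(\tau(y))=\sum_{\nu=1}^R a_\nu(\tau)\,b_\nu(y)\qquad\text{for all }\tau,y,$$

*where all $a_\nu$ and $b_\nu$ are nonnegative. Then $R=\Omega((m/\log m)^\Delta)$.*

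*Proof.* We may assume that $R\le m^\Delta$. Let $M=\max|f|$, and let $N$ be the number of assignments $z$. Fix a constant $\theta>0$ with $2\theta NM\|\psi\|_\infty<-\mathbb E[\psi f]$.

Discard zero terms and scale so that $\mathbb E a_\nu=1$ over uniform tables. Then $\sum_\nu b_\nu(y)\le M$ for every $y$. Call $\nu$ *spiky* if $\max a_\nu>m^{\Delta+1}$. Since $a_\nu b_\nu\le M$ everywhere, the spiky indices contribute at most $M/m$ to $\sum_\nu b_\nu(y)$.

Fix an index $\nu$ that is not spiky. Consider the characters of the table space that involve at most $|\mathcal V|$ cells and whose Fourier coefficient in $a_\nu$ has absolute value at least $\theta$. Choose a maximal subfamily that is linearly independent over $\mathbb F_2$, say of size $q$. Let $Y$ be the sum of its members, each multiplied by the sign of its coefficient. Then $Y$ is a sum of $q$ independent uniform signs. By Jensen's inequality,

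$$e^{\theta^2q}\le e^{\theta\,\mathbb E[a_\nu Y]}\le\mathbb E[a_\nu e^{\theta Y}]\le m^{\Delta+1}e^{\theta^2q/2}.$$

So $q=O(\log m)$; this is a form of the lemma of Chang (2002). Let $D_\nu$ be the set of cells involved in the subfamily. Then $|D_\nu|=O(\log m)$. By maximality, every character considered above involves only cells of $D_\nu$.

Let $X_\nu(y)=\{v:(v,y_v)\in D_\nu\}$. For uniform $y$ and large $m$,

$$\Pr\big[|X_\nu(y)|>\Delta\big]\le2^{|\mathcal V|}(|D_\nu|/m)^\Delta.$$

Suppose that $R$ is below a sufficiently small multiple of $(m/\log m)^\Delta$. Then some $y$ has $|X_\nu(y)|\le\Delta$ for every $\nu$ that is not spiky. Fix this $y$ and put $\bar a_\nu(z)=\mathbb E[a_\nu(\tau)\mid\tau(y)=z]$. Then $f=\sum_\nu b_\nu(y)\bar a_\nu$.

If $\nu$ is not spiky, every Fourier coefficient of $\bar a_\nu$ that involves a variable outside $X_\nu(y)$ is smaller than $\theta$ in absolute value. So $\bar a_\nu$ is pointwise within $\theta N$ of its conditional expectation given $X_\nu(y)$. That expectation is a nonnegative function of at most $\Delta$ variables. Lemma 1 gives $\mathbb E[\psi\bar a_\nu]\ge-\theta N\|\psi\|_\infty$.

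If $\nu$ is spiky, we still have $\mathbb E[\psi\bar a_\nu]\ge-\|\psi\|_\infty$. Summing over $\nu$,

$$\mathbb E[\psi f]\ge-M\|\psi\|_\infty(\theta N+1/m).$$

For large $m$, this contradicts the choice of $\theta$. □

*Proof of Theorem 2.* Suppose that a relaxation of size $R$ satisfies $x(C_\tau)\ge g+\varepsilon$ for every $\tau$. We use the factorization argument of Yannakakis (1991). By LP duality, on the feasible region of its linear system, $x(C_\tau)-g-\varepsilon$ equals a nonnegative constant plus a nonnegative combination of the $R$ slacks. The coefficients depend only on $\tau$.

Evaluate this identity at a fixed lift of each $S_y$. By (2), we obtain a representation as in Lemma 3, with $R+1$ terms, of

$$f=(r+1)d\cdot\operatorname{viol}-\varepsilon.$$

Lemma 1 gives $\mathbb E[\psi f]=-\varepsilon$. Therefore

$$R+1=\Omega\big((m/\log m)^\Delta\big)=\Omega\big(n^{s-\varepsilon/2}/(\log n)^\Delta\big).$$

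Hence $R>n^{s-\varepsilon}$ for large $n$. Since every $C_\tau$ is $r$-robust, the theorem follows. □

## 4 Relaxations that imply the robust inequalities

In this section, constants depend only on $r$, so $k$ and $d$ may grow with $n$. The size of an intersection is at most the sum of the sizes. The convex hull of polytopes of sizes $R_1,R_2,\dots$ has size at most $\sum_i(R_i+1)$, by an explicit construction (Balas 1998). All relaxations below can be written down in polynomial time.

For split graphs, it is enough to apply the branching idea of Bienstock and Zuckerberg (2018) to $k$ vertices at a time.

**Proposition 1.** *Every $k$-connected split graph has a relaxation of size $O(n^{r+\lceil r/k\rceil+1})$ that implies all inequalities (1).*

*Proof.* Let $R_0$ be defined by $0\le x\le1$, $x(V)\ge k+1$, and $x(N(v))\ge k$ for all $v$. For $\rho\ge1$, put $a=\min\{k,\rho\}$ and

$$R_\rho=\bigcap_{v\in V}\operatorname{conv}\bigcup_{F\subseteq N(v),\ |F|=a}\{x\in R_{\rho-a}:x_F=1\}.$$

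These are relaxations, and $R_r$ has the stated size. The polytope $R_0$ satisfies all vertex-cut inequalities. A $\rho$-robust cut $C$ contains some $N(v)$, and $C\setminus F$ is $(\rho-a)$-robust for each corresponding $F$. By induction, $x(C)\ge a+(k+\rho-a)$ on $R_\rho$. □

In a general graph, a cut need not contain any vertex's neighborhood. We branch instead on vertices where several paths meet. Such a vertex either belongs to the cut or forces the cut to meet additional paths. A similar dichotomy drives algorithms for multiway cut (Cygan et al. 2013).

### 4.1 Sketches

Every $k$-$d$-CDS $S$ meets every vertex-cut in at least $k$ vertices (Buchanan et al. 2015, Lemma 1). By Menger's theorem, any two nonadjacent vertices are joined by $k$ internally disjoint paths with interiors in $S$.

Let $P_0$ consist of all $x\in[0,1]^V$ with $x(V)\ge k+1$ that admit, for each nonadjacent pair, a flow of value $k$ with capacities $x$ on the intermediate vertices. This relaxation has size $O(n^4)$ and satisfies all vertex-cut inequalities.

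**Definition 1** (Sketch). *A sketch is a triple $\sigma=(W,Y,H)$. Here $Y\subseteq W\subseteq V$, and $H$ is a multiset of subsets of $W$ of size at least two, called links. A set $S$ realizes $\sigma$ if $Y\subseteq S$ and each link can be assigned a path between two of its vertices, so that the interiors are pairwise disjoint subsets of $S\setminus W$.*

Let $P(\sigma)$ consist of the points $x\in P_0$ with $x_Y=1$ that admit a fractional version of these paths. That is, each link sends a total of one unit of flow between pairs of its vertices. No flow passes through $W$, and the combined flow through any $v\notin W$ is at most $x_v$. This polytope contains every $k$-$d$-CDS that realizes $\sigma$. It has size $O(n^4)$ when $|W|=O(r)$.

Given a set $C$, the *length* $\ell(e)$ of a link $e$ is the least number of interior vertices in $C$ on a path that joins two vertices of $e$ and whose interior avoids $W$. Decomposing the flows into paths gives

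$$x(C)\ge|Y\cap C|+\sum_{e\in H}\ell(e)\qquad\text{for }x\in P(\sigma). \tag{3}$$

Removing $\rho$ vertices from a $\rho$-robust cut leaves a vertex-cut. So we also have

$$x(C)\ge k+\rho\qquad\text{for }x\in P(\sigma),\text{ if $C$ is $\rho$-robust and }|Y\cap C|\ge\rho. \tag{4}$$

We use two kinds of sketch on an independent set $Q$ with $|Q|\ge2$.

- The *path sketch* has $W=Q$, $Y=\emptyset$, and $k+r$ copies of the link $Q$.
- A *$p$-spider sketch* has a set $Y$ of $r+\lceil r/p\rceil-1$ centers outside $Q$, and $W=Q\cup Y$. Each center has two-element links to $p+2$ distinct vertices of $Q$. There are also $\max\{k-|Y|,0\}$ copies of the link $Q$.

**Lemma 4.** *Let $C$ be $\rho$-robust with $\rho\le r$, and let the vertices of $Q$ lie in distinct components of $G-C$. If $\sigma$ is a path or spider sketch on $Q$, then $x(C)\ge k+\rho$ on $P(\sigma)$.*

*Proof.* The link $Q$ has length at least one, so (3) settles the path sketch. For a $p$-spider sketch, (4) applies if $r$ centers lie in $C$. Otherwise at least $\lceil r/p\rceil$ centers lie outside $C$. Each of these shares its component with at most one vertex of $Q$, so its links have total length at least $p+1$. Every other center contributes one to $|Y\cap C|$. By (3), $x(C)\ge k+p\lceil r/p\rceil\ge k+r$. □

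To realize sketches, we use a known reduction. A terminal set is *$k$-element-connected* if every two terminals are joined by $k$ paths that share no edge and no nonterminal.

**Lemma 5** (Hind and Oellermann 1996; see also Chekuri and Korula 2014). *Suppose that the terminals of a graph are $k$-element-connected. For any edge between two nonterminals, either deleting it or contracting it preserves this property.*

A *branch vertex* of a tree is a vertex of degree at least three.

**Lemma 6.** *Let $S$ be a $k$-$d$-CDS, and let $Q$ be independent with $|Q|\ge2$. Then $G$ contains $h\ge k$ trees with the following properties.*

1. *Each has at least two leaves, all in $Q$. Their sets of nonleaves are disjoint subsets of $S\setminus Q$.*
2. *After any $k-1$ or fewer trees are discarded, the union of the others is connected and contains $Q$. In particular, every vertex of $Q$ lies in at least $k$ trees.*
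3. *A tree with $j$ branch vertices contains $1+\lfloor j/2\rfloor$ disjoint paths between distinct leaves.*

*Proof.* The terminals $Q$ are $k$-element-connected in $G[S\cup Q]$. Apply Lemma 5 until no edge joins two nonterminals, and discard nonterminals with fewer than two neighbors. The remaining nonterminals represent disjoint connected subsets of $S\setminus Q$. Expand each one into a tree whose leaves are its terminal neighbors. This gives properties 1 and 2.

Property 3 is clear for $j\le1$. Otherwise, root the tree at a branch vertex and let $w$ be a deepest branch vertex. Take a path through $w$ between two leaves below it. Delete the subtree at $w$ and the path above it, up to but excluding the nearest branch ancestor. This creates no leaf and destroys at most two branch vertices, so induction applies. □

### 4.2 High fault-tolerance

**Theorem 3** (Asymptotically sharp upper bound). *Fix $r\ge6$. For $d\ge k\ge5r$, every $k$-connected graph has a relaxation of size $O(n^{r+3\lceil\sqrt r\rceil+5})$ that implies all inequalities (1).*

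*Proof.* Put $p=\lceil\sqrt r\rceil$ and $q=2p+2$. Note that $2p\le r$. For each independent set $Q$ of size $q$, form the convex hull of the polytopes $P(\sigma)$, where $\sigma$ ranges over the path sketch and all $p$-spider sketches on $Q$. Let $R$ be the intersection of $P_0$ with all these hulls. A $p$-spider sketch has at most $r+p-1$ centers, so $R$ has size

$$O(n^{q}\cdot n^{r+p-1}\cdot n^4)=O(n^{r+3p+5}).$$

Claim 1: $R$ is a relaxation. Take a $k$-$d$-CDS $S$ that does not realize the path sketch on $Q$, and consider the trees of Lemma 6. By property 3, $h\le k+r-1$, and at most $r-1$ trees have two or more branch vertices.

Each vertex of $Q$ is missing from at most $h-k\le r-1$ trees. Hence at most $2(r-1)$ trees have $q/2$ or fewer leaves. It follows that at least $k-3(r-1)>2r$ trees have exactly one branch vertex and at least $p+2$ leaves.

Use $r+\lceil r/p\rceil-1$ of these trees for the centers and their links. Take one path from each of enough other trees to use $k$ trees in total. This realizes a $p$-spider sketch.

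Claim 2: $R$ satisfies (1). Let $C$ be $r$-robust. If $G-C$ has at least $q$ components, apply Lemma 4.

Suppose that it has at most $2p+1$ components. If every two of them had a common neighbor, then restoring at most $2p\le r$ vertices would connect them all. So some two components have disjoint neighborhoods. These neighborhoods are disjoint vertex-cuts inside $C$, and $x(C)\ge2k\ge k+r$ on $P_0$. □

### 4.3 Arbitrary fault-tolerance

When $k$ is small, a single terminal set may not supply enough centers. We first treat the case in which the terminals represent every component.

**Lemma 7.** *Let $Q$ be independent with $2\le|Q|\le4r$. There is a relaxation $T(Q)$ of size $O(n^{5r})$ with the following property. If $C$ is $\rho$-robust with $\rho\le r$, and $Q$ consists of one vertex from each component of $G-C$, then $x(C)\ge k+\rho$ on $T(Q)$.*

*Proof.* Suppose that a $k$-$d$-CDS realizes neither the path sketch nor a $1$-spider sketch on $Q$. Then Lemma 6 gives $h<k+r$ trees. At most $2r-2$ of them have exactly one branch vertex. The others have at most $3(r-1)$ branch vertices in total, since $j\le3\lfloor j/2\rfloor$ for $j\ge2$.

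Let $Y$ be the set of all branch vertices, put $W=Q\cup Y$, and suppress the vertices of degree two in each tree. The resulting edges are the links of a sketch. In general, call a sketch a *tree sketch* if it has this form: $|Y|\le5r-5$, and its links form $h\in[k,k+r)$ trees with leaves in $Q$ and disjoint sets of nonleaves in $Y$, satisfying property 2 of Lemma 6.

For each $Y$, there are $O(1)$ tree sketches. When $|Q|=2$, all trees avoiding $Y$ are copies of one link. When $|Q|\ge3$, counting leaves gives $|Q|k\le2(k+r)+5r|Q|$, so $k\le17r$.

Let $T(Q)$ be the convex hull of the polytopes $P(\sigma)$ over all path, $1$-spider and tree sketches on $Q$. It is a relaxation of size $O(n^{\max\{2r-1,\,5r-5\}+4})=O(n^{5r})$.

By Lemma 4, only tree sketches remain to be checked. Each tree contributes at least one to the right side of (3), because it joins distinct components of $G-C$. Set aside $k-1$ trees. In the others, replace each link by a path attaining its length. This gives a connected subgraph containing $Q$. Restoring its vertices in $C$ connects $G-C$, so there are at least $\rho+1$ such vertices. Thus (3) gives $x(C)\ge(k-1)+(\rho+1)$. □

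**Theorem 4** (Exponent independent of $k$). *Fix $r\ge1$. For all $d\ge k\ge1$, every $k$-connected graph has a relaxation of size $O(n^{9r})$ that implies all inequalities (1).*

*Proof.* Let $\sigma=(W,Y,H)$ have only two-element links, and let $t\notin W$. A *$t$-extension* of $\sigma$ adds $t$ to $W$ and does one of the following.

1. It adds a link $\{t,w\}$ to an old vertex $w\in W$.
2. It replaces a link $\{u,v\}$ by $\{u,t\}$ and $\{t,v\}$.
3. It adds a further new vertex $w$ to both $W$ and $Y$, replaces a link $\{u,v\}$ by $\{u,w\}$ and $\{w,v\}$, and adds $\{t,w\}$.

If a $k$-$d$-CDS $S$ realizes $\sigma$, then it realizes some $t$-extension. Indeed, if $t$ lies on one of the paths, use type 2. Otherwise follow a path from $t$ toward $W$, with interior in $S$, until it first meets $W$ or an existing path. This gives type 1 or type 3.

Define $R_0(\sigma)=P(\sigma)$ and

$$R_j(\sigma)=P(\sigma)\ \cap\bigcap_{\substack{Q\subseteq W\text{ independent}\\|Q|\ge2}}T(Q)\ \cap\ \bigcap_{t\notin W}\operatorname{conv}\bigcup_{\sigma'}R_{j-1}(\sigma'),$$

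where $\sigma'$ ranges over the $t$-extensions of $\sigma$. By induction, $R_j(\sigma)$ contains every $k$-$d$-CDS that realizes $\sigma$.

For nonadjacent $a,b$, let $\sigma_{ab}$ have $W=\{a,b\}$, $Y=\emptyset$, and $k$ copies of the link $\{a,b\}$. Then

$$R=P_0\cap\bigcap_{a,b}R_{2r-1}(\sigma_{ab})$$

is a relaxation. Throughout the recursion $|W|\le4r$, and each sketch has $O(n^2)$ extensions. The recursion therefore has $O(n^{4r})$ nodes, each contributing size $O(n^{5r})$.

Fix an $r$-robust cut $C$. For a sketch with $W\cap C\subseteq Y$, put $Z=Y\cap C$ and

$$\Phi=2|Z|+|\{e\in H:\ell(e)\ge1\}|,$$

counting links with multiplicity. We claim that $x(C)\ge k+r$ on $R_j(\sigma)$ whenever $\Phi\ge k+2r-1-j$. This proves the theorem, since $\sigma_{ab}$ has $\Phi=k$ when $a$ and $b$ lie in distinct components of $G-C$.

If $|Z|\ge r$, apply (4). So assume $|Z|<r$. For $j=0$, inequality (3) gives $x(C)\ge\Phi-|Z|\ge k+r$. For $j\ge1$, consider the $(r-|Z|)$-robust cut $C'=C\setminus Z$.

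Suppose that every component of $G-C'$ meets $W$. Choose $Q\subseteq W$ with one vertex from each component. Lemma 7 and $x_Z=1$ give $x(C)=|Z|+x(C')\ge k+r$.

Otherwise, choose $t$ in a component $K$ of $G-C'$ that avoids $W$. Then $K\cap C=\emptyset$, so every $t$-extension preserves the condition $W\cap C\subseteq Y$. Any link from $K$ to a vertex outside $K\cup C'$ has positive length, and enlarging $W$ never shortens a link. Every $t$-extension now increases $\Phi$:

- In type 1, the new link has positive length.
- In type 2, and in type 3 with $w\in K$, both halves of the replaced link have positive length.
- In type 3 with $w\in C$, the term $2|Z|$ gains two, and at most one link of positive length is lost.
- In type 3 with $w\notin K\cup C$, the link $\{t,w\}$ has positive length. If the replaced link had positive length, so does one of its halves.

By induction, $x(C)\ge k+r$ on every $R_{j-1}(\sigma')$ for this $t$, and hence on their convex hull. □

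**Corollary 1.** *Fix $r$, and let $d\ge k$. Given a rational point $x$, one can in polynomial time either certify that $x$ satisfies all inequalities (1) or find a valid inequality for the $k$-$d$-CDS polytope that $x$ violates.*

*Proof.* Test membership in the relaxation of Theorem 4 by linear programming. If the test fails, a Farkas certificate gives the inequality. □

This is consistent with Theorem 1. The returned inequality need not have the form (1), and one may be returned even when $x$ satisfies all of (1).

## 5 Conclusion

The $r$-robust vertex-cut inequalities are NP-hard to separate already for $r=1$. For each fixed $r$, they are nevertheless implied by a polynomial-size linear program whose exponent does not depend on $k$. No choice of additional variables brings that exponent below $r$. For $k\ge5r$, this bound is attained up to an additive $O(\sqrt r)$.

Three questions remain open.

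- **Small $k$.** For $k<5r$, our bounds do not determine the leading constant of the exponent in general graphs. For $k=1$, it is undetermined even in split graphs.
- **The lower-order term.** Can $O(\sqrt r)$ in Theorem 3 be replaced by a constant, as it can for split graphs?
- **Computation.** Our relaxations are too large to use directly, and we have not tested them. Individual spider disjunctions may still provide useful cuts.
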